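# Size and depth limits for Wald inference on the weights of Frobenius-bounded Weibull networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Weibull-tailored neural networks (WTNN) describe the scale and shape of a censored lifetime by a two-headed perceptron. Rives, Lopez and Bousquet state a central limit theorem for its weights when the number of parameters is $p=o(n^{1/3})$. We study how far this can go under their regularity conditions: a fixed number $d$ of bounded covariates, layers bounded in Frobenius norm, and an activation with two bounded continuous derivatives.

At every parameter value, the inverse Fisher information of a depth-$L$ network has trace at least $C^{-L}p^{3+2/d}$. For pyramidal networks the bound is $C^{-L}p^{3+4/d}$. Hence, for pyramids of depth $o(\log n)$, no estimator valued in the parameter set is asymptotically normal with the Fisher variance, uniformly over the weights, beyond $p=n^{d/(3d+4)+o(1)}$. This exponent is exact: every smaller one is reached by a local likelihood maximizer in a one-hidden-layer WTNN with a specially designed monotone activation.

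With softplus activations, depth $o(\log n)$ permits only $n^{o(1)}$ parameters. Conversely, for $d\ge2$ and a large enough Frobenius radius, we construct non-pyramidal softplus networks with signed weights, depth $O(\log n)$ and polynomial size, in which a local likelihood maximizer is asymptotically normal.

## 1 Introduction

Maintenance records for a fleet of vehicles typically consist of censored operating durations together with covariates describing usage. To analyze such data, Rives, Lopez and Bousquet [1] proposed WTNN, in which a shared multilayer perceptron produces both parameters of a Weibull law. Their Theorem 1 asserts that

$$\sqrt n(\hat\theta_n-\theta_0)\to\mathcal N\big(0,I(\theta_0)^{-1}\big)$$

when the number of parameters satisfies $p=o(n^{1/3})$. Their Proposition 5 turns this condition into a design rule: a pyramid with first width of order $n^{1/6}/\sqrt{\log n}$ and depth about $(\log n)^\tau$, where $\tau<1$. Since the exponent $1/3$ determines the architecture, it matters whether it can be raised.

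Classical theory suggests that it can. Conditions of the type $p^3/n\to0$ go back to Huber [2], and conditions close to $p^2/n\to0$ suffice in regular models [3, 4]. These results need control of the information matrix as $p$ grows. For a fixed network, nondegeneracy was characterized by Fukumizu [5] for one sigmoid layer and studied by Grohs and Trödler [6] for deep tanh networks. The spectrum at random weights is analyzed in [7]. Here we need the best conditioning available anywhere in a growing parameter set.

The closest bounds of this kind that we know are the following. Yang, Mao and Chaudhari [8] bound the trace of the information by norms of the weights, which gives a lower bound of order $p^2$ for the trace of its inverse. Ballarin, Gonon and Grigoryeva [9] prove polynomial eigenvalue decay for the covariance of one layer of features, with an exponent inversely proportional to a covering dimension. Neither bound excludes an exponent above $1/3$ when $d$ is large.

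This article makes two contributions.

The first is the exact sieve exponent for pyramids of depth $o(\log n)$, optimized over the activations allowed in [1]. It equals $d/(3d+4)$ (Theorems 1 and 2). Other shapes of depth $o(\log n)$ cannot exceed $d/(3d+2)$. Thus $1/3$ is too large in each fixed dimension, and it is the correct limit as $d\to\infty$. The cause is that a Frobenius bound forces most neurons of a smooth network to be almost linear. The matching example uses a purpose-built activation, a device known from Maiorov and Pinkus [10].

The second concerns softplus, the activation used in the experiments of [1]. Normal approximation for polynomially many weights requires depth at least of order $\log n$ (Theorem 3), which excludes the design rule of [1]. For $d\ge2$, a large radius and signed weights, this order of depth suffices (Theorem 4). The necessity proof uses the familiar link between analyticity and ill-conditioning [11]. Polynomial approximation also underlies the separation of constant and logarithmic depth for learning in [12]. Our construction makes quantitative, for a smooth network, the idea of reading ReLU weights from kinks [13, 14].

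Section 2 introduces the notations, Section 3 states the results, and Section 4 discusses their scope. All proofs are in Appendix A.

## 2 Notations and data

**Mission durations.** We observe $n$ independent copies of $(X,Z,\delta)$, where $X\in[-1,1]^d$, $Z=\min(T,Y)$ and $\delta=\mathbf 1_{\{T\le Y\}}$. The lifetime $T$ and the censoring time $Y$ are independent given $X$, and the law of $(X,Y)$ does not involve the parameter. With $F=F(\theta,X)\in\mathbb R^2$,

$$\mathbb P(T>t\mid X)=e^{-(t/\eta)^\beta},\qquad \eta=\eta_{\min}+\log(1+e^{F_1}),\qquad \beta=\beta_{\min}+\frac{\beta_{\max}-\beta_{\min}}{1+e^{-F_2}} .$$

The dimension $d$ and the constants $\eta_{\min}>0$ and $0<\beta_{\min}<\beta_{\max}$ are fixed.

The lower bounds hold for every law of $(X,Y)$, even one that changes with $n$. The examples use the *reference design*: $X$ is uniform, and $Y$ is independent of $(X,T)$ with any fixed law on $(0,\infty]$.

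**Network description.** The network has $L\ge1$ hidden layers of widths $m_1,\dots,m_L$. With $m_0=d$ and $m_{L+1}=2$, it is

$$h_0=x,\qquad z_\ell=W_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=\sigma(z_\ell),\qquad F=z_{L+1}.$$

The vector $\theta\in\mathbb R^p$ collects all $(W_\ell,b_\ell)$. The *weights* are the entries of the matrices $W_\ell$, and $\mathcal W$ denotes their index set. The network is *pyramidal* if $m_1\ge\dots\ge m_L$. We omit the discontinuous mask that [1] places on the scale head, since the asymptotic theory there requires differentiability.

**Assumption 1 (Parameter set).** For a fixed $R>1$, the parameter lies in
$$\Theta=\{\theta:\ \|W_\ell\|_F\le R,\ |b_\ell|\le R\ \text{ for all }\ell\}.$$

**Assumption 2 (Activation).** The fixed function $\sigma$ is $C^2$, and $\sigma'$ and $\sigma''$ are bounded.

These are Assumptions 2 and 4 of [1], and they are in force throughout. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm. Positive constants $c,C$ may change from line to line, but never depend on $n$, the architecture or $\theta$.

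## 3 Modeling and information bounds

### 3.1 Likelihood-based inference

The log-likelihood of one observation at output $f\in\mathbb R^2$ is

$$\psi(f)=\delta\{\log(\beta/\eta)+(\beta-1)\log(Z/\eta)\}-(Z/\eta)^\beta .$$

Write $\mathbb P_n$ for the sample mean and $\mathcal L_n(\theta)=\mathbb P_n\psi(F(\theta,X))$. If $J$ is the conditional covariance of $\psi'(F)$ given $X$, the unit Fisher information is $I(\theta)=\mathbb E[\nabla_\theta F^\top J\,\nabla_\theta F]$. Set

$$V(\theta)=\sum_{j\in\mathcal W}\big(I(\theta)^{-1}\big)_{jj},$$

with $V=\infty$ if $I$ is singular. Then $V/n$ is the total Cramér–Rao variance of the weights.

A central limit theorem in growing dimension needs an interpretation. We require only marginal normal approximations, uniformly over the weights. This is what justifies attaching a Wald interval to each of them.

**Definition (Wald property).** Let the architecture and the true value $\theta_n\in\Theta$ depend on $n$. A sequence of $\Theta$-valued estimators has the *Wald property* if $I(\theta_n)$ is invertible for large $n$ and

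$$\max_{j\in\mathcal W}\ \sup_{s\in\mathbb R}\left|\mathbb P\left(\frac{\sqrt n\,(\hat\theta_{n,j}-\theta_{n,j})}{\sqrt{(I(\theta_n)^{-1})_{jj}}}\le s\right)-\Phi(s)\right|\longrightarrow0,$$

where $\Phi$ is the standard normal distribution function.

**Lemma 1.** *The Wald property implies $V(\theta_n)\le16R^2(L+1)n$ for large $n$.*

The lemma covers every $\Theta$-valued estimator, including penalized and sign-constrained ones.

### 3.2 The exact sieve rate for pyramids

**Theorem 1 (Cubic lower bound).** *For every architecture, every law of $(X,Y)$ and every $\theta\in\Theta$,*

$$V(\theta)\ge C^{-L}p^{3+2/d}.$$

*If the network is pyramidal, then*

$$V(\theta)\ge C^{-L}p^{3+4/d}.$$

*Consequently, the Wald property requires $p\le C^Ln^{d/(3d+2)}$ in general, and $p\le C^Ln^{d/(3d+4)}$ for pyramids.*

When $L=o(\log n)$, the factor $C^L$ is $n^{o(1)}$, so both limits lie strictly below $n^{1/3}$. The proof of Theorem 1 in [1] treats the inverse information as bounded along the sieve. The bound above shows instead that $\lambda_{\min}(I)\le p/V\le C^Lp^{-2-2/d}$.

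**Theorem 2 (Attainment).** *Consider the reference design. For each $d\ge1$ there is a nondecreasing activation satisfying Assumption 2 with the following property. For every $0<\gamma<d/(3d+4)$, there are one-hidden-layer networks with $p\asymp n^\gamma$ and true values $\theta_n\in\Theta$ such that:*

1. *The input weights and shape-head weights are positive, the scale-head weights are negative, and the two heads are not collinear.*
2. *$V(\theta_n)\le Cp^{3+4/d}(\log p)^{10}$.*
3. *With probability tending to one, $\mathcal L_n$ has a unique maximizer on a shrinking neighborhood of $\theta_n$, and it is interior. This estimator has the Wald property.*

The example respects the sign constraints of WTNN. Its estimator is a consistent root of the likelihood equations, as in Chanda's theorem [15]. For the dimensions $d=10$ and $d=37$ considered in [1], the optimal exponents for pyramids of depth $o(\log n)$ are $10/34\approx0.294$ and $37/115\approx0.322$.

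### 3.3 From information bounds to architectural choices

Let now $\sigma(z)=\log(1+e^z)$.

**Theorem 3 (Softplus requires logarithmic depth).** *For every architecture, every law of $(X,Y)$, every $\theta\in\Theta$ and every hidden layer $\ell$,*

$$V(\theta)\ge C^{-L}\exp\big(cR^{-\ell}m_\ell^{1/d}\big).$$

*The Wald property therefore requires $m_\ell\le CR^{d\ell}(L+\log n)^d$. In particular, under the Wald property:*

1. *$L=o(\log n)$ implies $p=n^{o(1)}$.*
2. *$p\ge n^\gamma$ with fixed $\gamma>0$ implies $L\ge c\log n$ for large $n$.*
3. *A pyramid satisfies $p\le CL(L+\log n)^{2d}$.*

The architecture of Proposition 5 in [1] violates the resulting condition $m_1\le C(\log n)^d$. With softplus activations, no estimator for that architecture has the Wald property, whatever the true weights.

A polynomial sieve becomes possible when the wide layer comes last, after a narrow stack that magnifies the input.

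**Theorem 4 (Logarithmic depth suffices).** *Consider the reference design with $d\ge2$. There are constants $R_0,C,\gamma_0>0$ such that the following holds for $R\ge R_0$ and all large $N$. Take $N$ softplus layers of width $2$, followed by one of width $2^N$, so that $L=\log_2p+O(1)$. Then $\Theta$ contains a closed ball $\mathcal B$ of radius $p^{-C}$ on which*

$$\lambda_{\min}(I(\theta))\ge p^{-C}.$$

*If $p\to\infty$, $p\le n^{\gamma_0}$, and $\theta_n$ lies in the concentric ball of half the radius, then the maximum likelihood estimator over $\mathcal B$ has the Wald property.*

## 4 Discussion

Below logarithmic depth, the sieve rate of [1] cannot be raised by a sharper proof or by another estimator in $\Theta$. For pyramids it must be lowered to the exponent $d/(3d+4)$, and for softplus it must be lowered to $n^{o(1)}$.

These conclusions are asymptotic and concern inference on all the weights. They do not rule out accurate survival predictions or inference on particular functionals; see [9] for the latter in random-feature regression. The positive results concern local maximization, and we make no claim that a training algorithm finds these maximizers.

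Three questions are left open. For non-pyramidal networks of depth $o(\log n)$, we locate the best exponent only between $d/(3d+4)$ and $d/(3d+2)$. Theorem 4 uses negative weights and $d\ge2$, and we do not know whether either restriction can be removed. Finally, $\gamma_0$ is not optimized, and we do not know whether logarithmic depth permits an exponent above $1/3$.

## References

[1] G. Rives, O. Lopez, N. Bousquet. WTNN: Weibull-Tailored Neural Networks for survival analysis. arXiv:2512.09163, 2025.

[2] P. J. Huber. Robust regression: asymptotics, conjectures and Monte Carlo. *Ann. Statist.* 1, 1973.

[3] S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* 16, 1988.

[4] X. He, Q.-M. Shao. On parameters of increasing dimensions. *J. Multivariate Anal.* 73, 2000.

[5] K. Fukumizu. A regularity condition of the information matrix of a multilayer perceptron network. *Neural Networks* 9, 1996.

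[6] P. Grohs, M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.

[7] R. Karakida, S. Akaho, S. Amari. Universal statistics of Fisher information in deep neural networks: mean field approach. arXiv:1806.01316, 2018.

[8] R. Yang, J. Mao, P. Chaudhari. Does the data induce capacity control in deep learning? *ICML*, 2022.

[9] G. Ballarin, L. Gonon, L. Grigoryeva. Statistical inference with ill-conditioned random weight neural network sieves. arXiv:2611.26410, 2026.

[10] V. Maiorov, A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing* 25, 1999.

[11] K. N. Quinn, H. Wilber, A. Townsend, J. P. Sethna. Chebyshev approximation and the global geometry of model predictions. *Phys. Rev. Lett.* 122, 2019.

[12] Y. Ren, Z. Wang, J. D. Lee. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200, 2026.

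[13] D. Rolnick, K. Kording. Reverse-engineering deep ReLU networks. *ICML*, 2020.

[14] M. Grillo, G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.

[15] K. C. Chanda. A note on the consistency and maxima of the roots of likelihood equations. *Biometrika* 41, 1954.

[16] J. Aitchison, S. D. Silvey. Maximum-likelihood estimation of parameters subject to restraints. *Ann. Math. Statist.* 29, 1958.

## Appendix A. Proofs

We first record three properties of the likelihood.

**(L1)** *For every design, $J\preceq C\,\mathrm{Id}$.* Without censoring, the score in $(\log\eta,\log\beta)$ is
$$\big(\beta(S-1),\ 1+(1-S)\log S\big),\qquad S=(T/\eta)^\beta\sim\mathrm{Exp}(1).$$
The two links have bounded logarithmic derivatives, and censoring can only reduce information.

**(L2)** *For $f$ in a bounded set, the derivatives of $\psi$ of orders one to three are bounded by $C\mathcal E$, where $\mathcal E=1+|\log T|+T^{\beta_{\max}+1}$.* This follows by differentiation, using $Z\le T$ and $\delta\log Z=\delta\log T$. All moments of $\mathcal E$ are bounded when the true output is bounded.

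**(L3)** *Under the reference design, $J=J(f)$ is locally Lipschitz and positive definite.* The first claim follows by differentiating $J(f)=-\mathbb E_f\psi''(f)$ and using (L2). For the second, the two scores in (L1) are linearly independent on every interval, and uncensored durations have positive density on some interval.

### Proof of Lemma 1

A standard normal variable exceeds $1$ in absolute value with probability greater than $1/4$. For large $n$, every weight therefore has mean squared error at least $(I^{-1})_{jj}/(4n)$. By Assumption 1, the squared errors of the weights sum to at most $4R^2(L+1)$. $\square$

### Proof of Theorem 1

Write $a\lesssim b$ for $a\le C^Lb$. This notation absorbs powers of $L$. The symbols $\partial,\partial'$ denote partial derivatives in $x$, and all bounds are uniform on the cube.

Put $D_\ell=\operatorname{diag}\sigma'(z_\ell)$ and $G_\ell=(\partial F/\partial z_\ell)^\top\in\mathbb R^{m_\ell\times2}$. Then
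$$\partial h_\ell=D_\ell W_\ell\,\partial h_{\ell-1},\qquad G_\ell=D_\ell W_{\ell+1}^\top G_{\ell+1},\qquad G_{L+1}=\mathrm{Id}.$$
Since $\|\partial D_\ell\|_{\rm op}\le C|\partial z_\ell|$, induction gives
$$|\partial h_\ell|+|\partial\partial'h_\ell|+|G_\ell|+|\partial G_\ell|\lesssim1.$$

**Step 1: the nonlinearity lies close to a small subspace.** Fix an integer $k\ge1$. For each hidden layer, let $E_\ell\subset\mathbb R^{m_\ell}$ be spanned by the coordinates whose row in $W_\ell$ has norm greater than $R/\sqrt k$. Then $\dim E_\ell\le k$, and every other coordinate satisfies $|\partial z_{\ell,j}|\lesssim k^{-1/2}$. Hence both $\partial D_\ell(x)$ and $D_\ell(x)-D_\ell(0)$ map any unit vector to within distance $\lesssim k^{-1/2}$ of $E_\ell$.

Now
$$\partial\partial'h_\ell=(\partial D_\ell)W_\ell\,\partial'h_{\ell-1}+(D_\ell-D_\ell(0))W_\ell\,\partial\partial'h_{\ell-1}+D_\ell(0)W_\ell\,\partial\partial'h_{\ell-1},$$
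$$\partial G_\ell=(\partial D_\ell)W_{\ell+1}^\top G_{\ell+1}+(D_\ell-D_\ell(0))W_{\ell+1}^\top\partial G_{\ell+1}+D_\ell(0)W_{\ell+1}^\top\partial G_{\ell+1}.$$
Starting from $\mathcal U_0=\{0\}$ and $\mathcal U'_{L+1}=\{0\}$, define
$$\mathcal U_\ell=E_\ell+D_\ell(0)W_\ell\,\mathcal U_{\ell-1},\qquad \mathcal U'_\ell=E_\ell+D_\ell(0)W_{\ell+1}^\top\mathcal U'_{\ell+1}.$$
These spaces do not depend on $x$ and have dimension at most $Lk$. By induction, $\partial\partial'h_\ell$ is within distance $\lesssim k^{-1/2}$ of $\mathcal U_\ell$. The same holds for the columns of $\partial G_\ell$ and the space $\mathcal U'_\ell$.

**Step 2: projections.** Fix $1\le\ell\le L+1$. Put $r=m_\ell$, $s=m_{\ell-1}$, $G=G_\ell$ and $h=h_{\ell-1}-h_{\ell-1}(0)$. We claim that there are orthogonal projections $P$ on $\mathbb R^s$ and $Q$ on $\mathbb R^r$, of ranks at least $s/2$ and $r/2$, such that
$$|\partial\partial'Ph|\lesssim s^{-1/2},\qquad |Ph|\lesssim s^{-1/2-2/d},\qquad |QG|+|\partial QG|\lesssim r^{-1/2}.\tag{1}$$

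If $s<2(L+d+1)$, take $P=\mathrm{Id}$. Otherwise apply Step 1 with $k=\lfloor s/(2(L+d+1))\rfloor$, and divide the cube into $\lfloor k^{1/d}\rfloor^d$ equal cubes. Let $\ker P$ be spanned by $\mathcal U_{\ell-1}$ and by the values and first derivatives of $h$ at the centers. Its dimension is at most $(L+d+1)k\le s/2$. Step 1 gives the first bound in (1), and Taylor's formula gives the second.

If $r<2(L+2)$, take $Q=\mathrm{Id}$. Otherwise use $k=\lfloor r/(2(L+2))\rfloor$, and let $\ker Q$ be spanned by $\mathcal U'_\ell$ and the two columns of $G(0)$. This proves (1).

**Step 3: many directions carry little information.** The space $\mathcal M=\{A\in\mathbb R^{r\times s}:A=QAP\}$ has dimension $q\ge rs/4$. For $A\in\mathcal M$, let $v_A\in\mathbb R^p$ move $W_\ell$ by $A$ and $b_\ell$ by $-Ah_{\ell-1}(0)$. If $g_i$ is column $i$ of $G$, then
$$\nabla_\theta F_i(x)\,v_A=\langle A,K_i(x)\rangle,\qquad K_i=(Qg_i)(Ph)^\top,\qquad i=1,2.$$

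If $q\ge4(d+1)$, divide the cube into $\lfloor(q/(4d+4))^{1/d}\rfloor^d$ equal cells. On each cell, define $\widetilde K_i$ by replacing $Qg_i$ with its value at the center, and $Ph$ with its affine Taylor approximation there. The values of $\widetilde K_1$ and $\widetilde K_2$ span a space of dimension at most $q/2$. By (1),
$$|K_i-\widetilde K_i|\lesssim\varepsilon:=(rs)^{-1/2}\big\{(rs)^{-1/d}s^{-2/d}+(rs)^{-2/d}\big\}.$$
If $q<4(d+1)$, then $rs$ is bounded, and the same conclusions hold with $\widetilde K_i=0$.

Choose orthonormal $A_1,\dots,A_{q'}\in\mathcal M$, with $q'\ge q/2$, orthogonal to all these values. Bessel's inequality and (L1) give
$$\sum_a v_{A_a}^\top I\,v_{A_a}\le C\sum_{i}\mathbb E|K_i-\widetilde K_i|^2\lesssim\varepsilon^2 .$$

**Step 4: conclusion.** We may assume that $I$ is invertible. Regard $A_a$ as a vector of $\mathbb R^p$ supported on $W_\ell$, so that $\langle A_a,v_{A_a}\rangle=1$. By the Cauchy–Schwarz inequality,
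$$q'^2\le\Big(\sum_aA_a^\top I^{-1}A_a\Big)\Big(\sum_av_{A_a}^\top I\,v_{A_a}\Big)\lesssim V\varepsilon^2 .$$
Thus $V\gtrsim(rs)^{3+2/d}$ always. If $r\le2s$, then $s^{-2/d}\le C(rs)^{-1/d}$, and so $V\gtrsim(rs)^{3+4/d}$.

Finally, $p\le2(L+1)\max_\ell m_\ell m_{\ell-1}$, which gives the first bound. In a pyramid, every block with $\ell\ge2$ has $r\le2s$, and the first block has size $dm_1\le d\,m_2m_1$. This gives the second bound. The consequences follow from Lemma 1. $\square$

### Proof of Theorem 2

**Step 1: the activation.** For $k\ge1$ put
$$m_k=4^{dk},\qquad t_k=\tfrac12m_k^{-1/2},\qquad \Omega_k=k^24^k,\qquad \Lambda_k=8d\,\Omega_k/t_k .$$
Take a smooth $\chi:\mathbb R\to[0,1]$, supported in $(1,2)$ and equal to $1$ on $[5/4,7/4]$. Define $\sigma(0)=0$ and
$$\sigma'(z)=\sum_{k\ge1}\frac{\chi(z/t_k)}{k\Lambda_k}\Big\{2-\sin\big(\Lambda_k(z-\tfrac32t_k)\big)\Big\}.$$
The supports are disjoint. On the $k$th one, $|\sigma''|\le C/k$ and $0\le\sigma'\le Ct_k/k$. Hence $\sigma$ is nondecreasing and satisfies Assumption 2, including at $0$.

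Take the largest $k$ with $m_k\le n^\gamma$, and drop the subscript. For $|u|\le2d\Omega$,
$$\sigma(\tfrac32t+u/\Lambda)=\sigma_*+\frac{2u+\cos u}{k\Lambda^2},\qquad |\sigma_*|\le Ct^2 .$$

**Step 2: the network.** Use $m$ hidden neurons. Write the bias of neuron $j$ as $\frac32t+\phi_j/\Lambda$, its input weights as $w_j/\Lambda$, and its two output weights as $ta_j$. Put $\bar x=(1,x)$ and $u_j=(\phi_j,w_j)$. As long as $|u_j\cdot\bar x|\le2d\Omega$ for all $j$,
$$F(x)=f_0+Bx+\alpha\sum_{j=1}^ma_j\cos(u_j\cdot\bar x),\qquad B=2\alpha\sum_ja_jw_j^\top,\tag{2}$$
where
$$\alpha=\frac{t}{k\Lambda^2}\asymp k^{-5}m^{-3/2-2/d},\qquad f_0=b_2+\sum_j(t\sigma_*+2\alpha\phi_j)a_j .$$
We use $f_0$ as a coordinate in place of $b_2$.

Let $\omega_1,\dots,\omega_m$ enumerate $k^2\{1,\dots,4^k\}^d$, and put $\omega_0=0$. The true values, marked by a superscript $0$, are $f_0^0=0$ and $u_j^0=(0,\omega_j)$, with $a_j^0=(-1,1)$ for odd $j$ and $a_j^0=(-\frac12,1)$ for even $j$. All layer norms are below $1$ for large $n$, and assertion 1 holds.

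Since $\gamma(3/2+2/d)<1/2$, we can fix $\epsilon>0$ such that $\rho=n^{-1/2+\epsilon}$ and $e_n=n^{-\epsilon}$ satisfy, for large $n$,
$$\rho/\alpha+m^{3/2}\rho+m^{-1/d}\le e_n.\tag{3}$$

Temporarily let $B$ be free in (2). This enlarged model has coordinates
$$\xi=\Big(f_0,\ B-B^0,\ \big(\alpha(a_j-a_j^0),\ \alpha(u_j-u_j^0)\big)_{j\le m}\Big).$$
Call $(f_0,B)$ block $0$ and $(a_j,u_j)$ block $j$. We work on the box $\|\xi\|_\infty\le\rho$, where
$$\sup_x|F|\le C(\alpha m\Omega+m\rho)\le Ce_n/\sqrt m.\tag{4}$$
The points of the box that satisfy the constraint on $B$ correspond to a shrinking neighborhood of $\theta_n$ in $\Theta$, on which (2) is valid. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum. It bounds the operator norm of a symmetric matrix.

**Step 3: the enlarged information.** For $0\le j\le m$, let $\mathcal D_j$ consist of the functions $\pi(x)\cos(w\cdot x+\phi)$, where $\pi$ is a monomial of degree at most two, $\|w-\omega_j\|_\infty\le1$ and $\phi\in[0,2\pi]$.

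On the box, a first derivative of $F$ in block $j$ is a bounded vector times an element of $\mathcal D_j$. A second derivative vanishes unless both coordinates lie in the same block $j\ge1$. In that case it is $\alpha^{-1}$ times a function of the same form.

Integration by parts gives $|\int_{-1}^1x^ae^{\mathrm iwx}dx|\le C/(1+|w|)$ for $0\le a\le4$. Consequently, for every $j$,
$$\sum_{l\ne j}\ \sup_{\varphi\in\mathcal D_j,\ \varphi'\in\mathcal D_l}|\mathbb E\varphi\varphi'|\le C\sum_{\substack{\nu\in\mathbb Z^d\setminus\{0\}\\ \|\nu\|_\infty\le2\cdot4^k}}\ \prod_{i=1}^d\frac1{1+k^2|\nu_i|}\le\frac Ck.\tag{5}$$
Any selection $\varphi_l\in\mathcal D_l$ thus has a Gram matrix of bounded operator norm. For every bounded $g$, it follows that
$$\sum_l|\mathbb E\,g\varphi_l|\le C\sqrt m\,\sup|g|.\tag{6}$$

Let $J_0=J(0)$ and $H_0(\xi)=\mathbb E[\nabla_\xi F^\top J_0\nabla_\xi F]$. By (5) and the double-angle formulas, $H_0(0)$ is within $o(1)$ in $\|\cdot\|_\infty$ of a block diagonal matrix with blocks
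$$J_0\otimes\mathbb E\bar X\bar X^\top\qquad\text{and}\qquad \tfrac12\operatorname{diag}\big(J_0,\ (a_j^{0\top}J_0a_j^0)\,\mathbb E\bar X\bar X^\top\big).$$
Differentiating along the segment from $0$ to $\xi$ and using (5) gives $\|H_0(\xi)-H_0(0)\|_\infty\le C\rho/\alpha$.

Let $H$ be the information of the enlarged model at $0$. By (L3), (4) and (6), $\|H-H_0(0)\|_\infty\le Ce_n$. Therefore
$$c\,\mathrm{Id}\preceq H\preceq C\,\mathrm{Id},\qquad\|H^{-1}\|_\infty\le C,\qquad\|H_0(\xi)-H\|_\infty\le Ce_n.\tag{7}$$

**Step 4: the observed Hessian.** Write $U_n\prec b_n$ if $\mathbb P(U_n>n^\iota b_n)\to0$ for every $\iota>0$. We show that
$$\sup_{\|\xi\|_\infty\le\rho}\|\nabla^2\mathcal L_n(\xi)+H\|_\infty\prec e_n.\tag{8}$$

Uniformly over $\varphi,\varphi'\in\bigcup_j\mathcal D_j$, the sample means of the centered variables
$$\psi'(F^0)\varphi,\qquad \varphi\varphi'-\mathbb E\varphi\varphi',\qquad \{\psi''(F^0)+J(F^0)\}\varphi\varphi'\tag{9}$$
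have norm $\prec n^{-1/2}$. Indeed, each $\mathcal D_j$ is a finite union of Lipschitz images of bounded sets of fixed dimension. It suffices to combine (L2), the Marcinkiewicz–Zygmund inequality with a high fixed moment, and a union bound over a $1/n$-net of polynomial size.

Since $mn^{-1/2}\le e_n$, the empirical Gram matrices have bounded row sums with probability tending to one. On that event, (6) also holds for $\mathbb P_n$, with the supremum taken over the sample.

On the box, (L2), (L3) and (4) show that $\psi''(F)+J_0$ differs from $\psi''(F^0)+J(F^0)$ by $\prec e_n/\sqrt m$, uniformly over the sample. Hence, uniformly in $\xi$, in $\varphi$ and in the selection $(\varphi_l)$,
$$\sum_l\big|\mathbb P_n[\{\psi''(F)+J_0\}\varphi\varphi_l]\big|\prec e_n.\tag{10}$$

Now
$$\nabla^2\mathcal L_n=\mathbb P_n[\nabla F^\top\psi''(F)\nabla F]+\mathbb P_n[\psi'(F)\cdot\nabla^2F].$$
By (7), (9) and (10), the first term differs from $-H$ by $\prec e_n$ in $\|\cdot\|_\infty$.

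The second term is block diagonal, with entries bounded by $C\alpha^{-1}\sup_\varphi|\mathbb P_n\psi'(F)\varphi|$. At $\xi=0$, these sample means are $\prec n^{-1/2}$. For fixed $\varphi$, their derivative along the segment from $0$ to $\xi$ is $\sum_a\xi_a\mathbb P_n[\psi''(F)\,\partial_aF\,\varphi]$. By (10) and the bounded row sums, this is $\prec\rho$ uniformly. The second term is thus $\prec\rho/\alpha\le e_n$, which proves (8).

**Step 5: restoring the constraint.** We use Lagrange multipliers, following Aitchison and Silvey [16]. The actual network satisfies the $2d$ equations
$$\kappa(\xi):=\Omega^{-1}\Big(B-2\alpha\sum_ja_jw_j^\top\Big)=0.$$
The matrix $\Gamma=\nabla\kappa(0)$ has bounded entries. Its columns for the $a_j$ show that $\Gamma\Gamma^\top\succeq cm\,\mathrm{Id}$, because
$$\frac1{m\Omega^2}\sum_j\omega_j\omega_j^\top\longrightarrow\int_{[0,1]^d}uu^\top du,$$
and the limit is positive definite. Each component of $\kappa$ is quadratic, with Hessian of $\|\cdot\|_\infty$-norm at most $C/\alpha$.

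Define
$$\Psi(\xi,\mu)=\begin{pmatrix}-\nabla\mathcal L_n(\xi)+\nabla\kappa(\xi)^\top\mu\\ \kappa(\xi)/m\end{pmatrix},\qquad \mathcal K=\begin{pmatrix}H&\Gamma^\top\\ \Gamma/m&0\end{pmatrix}.$$
The solution of $\mathcal K(\xi,\mu)=(y,y')$ is
$$\mu=(\Gamma H^{-1}\Gamma^\top/m)^{-1}(\Gamma H^{-1}y/m-y'),\qquad \xi=H^{-1}(y-\Gamma^\top\mu).$$
Hence $\|\mathcal K^{-1}\|_\infty\le C$. By (3) and (8), $\|\nabla\Psi-\mathcal K\|_\infty\prec e_n$ uniformly on $\|(\xi,\mu)\|_\infty\le\rho$. Moreover $\Psi(0)=(-S_n,0)$, where $S_n=\nabla\mathcal L_n(0)$ satisfies $\|S_n\|_\infty\prec n^{-1/2}$.

With probability tending to one, $v\mapsto v-\mathcal K^{-1}\Psi(v)$ is therefore a contraction of this box into itself. Its fixed point $(\hat\xi,\hat\mu)$ has sup norm $\prec n^{-1/2}$, so it is interior, and
$$\|\hat\xi-\Sigma S_n\|_\infty\prec n^{-1/2}e_n,\qquad \Sigma=H^{-1}-H^{-1}\Gamma^\top(\Gamma H^{-1}\Gamma^\top)^{-1}\Gamma H^{-1}.\tag{11}$$
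By (7) and (8), the function $\mathcal L_n-\hat\mu\cdot\kappa$ is strictly concave on the box. It is stationary at $\hat\xi$ and equals $\mathcal L_n$ on $\{\kappa=0\}$. Thus $\hat\xi$ is the unique constrained maximizer.

**Step 6: normal approximation.** The Jacobian $\Xi=\partial\xi/\partial\theta$ at $\theta_n$ is injective with range $\ker\Gamma$, and $I=\Xi^\top H\Xi$. Hence $I$ is invertible and $\Sigma=\Xi I^{-1}\Xi^\top=\Sigma H\Sigma$.

The term subtracted in (11) has entries $O(1/m)$. So $\|\Sigma\|_\infty\le C$ and $c\le\Sigma_{aa}\le C$ for every $a$. Each $(\Sigma S_n)_a$ is then a mean of independent centered variables with variance $\Sigma_{aa}$ and bounded third absolute moment. The Berry–Esseen theorem and (11) give the normal approximation uniformly in $a$.

The error in each weight is a fixed multiple of one coordinate of $\hat\xi$, with factor $t/\alpha$ or $1/(\Lambda\alpha)$. This proves assertion 3. It also gives $V\le Cmt^2/\alpha^2\le Ck^{10}m^{3+4/d}$, which is assertion 2. $\square$

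### Proof of Theorem 3

Softplus is holomorphic on $|\operatorname{Im}z|<\pi$. On $|\operatorname{Im}z|\le\pi/2$ it satisfies $|\sigma'(z)|=|1+e^{-z}|^{-1}\le1$. Let $x_0$ be real. By induction on $j\le\ell$, the map $h_j$ is holomorphic on the complex ball $|x-x_0|\le R^{-\ell}$, and there
$$|h_j(x)-h_j(x_0)|\le|z_j(x)-z_j(x_0)|\le R^j|x-x_0|\le1.$$

Cover the cube by at most $(CR^\ell)^d$ balls of radius $R^{-\ell}/2$ with real centers. Put $k=\lfloor cR^{-\ell}m_\ell^{1/d}\rfloor$. If $k=0$, the bound follows from Theorem 1.

If $k\ge1$, the Taylor coefficients of $h_\ell$ of order less than $k$, at all the centers, form at most $(CR^\ell k)^d$ real vectors. For small $c$ this number is below $m_\ell$, so some unit vector $v$ is orthogonal to them all. The Schwarz lemma, applied on complex lines through each center, gives $|v\cdot h_\ell|\le2^{-k}$ on the cube.

Move the first row of $W_{\ell+1}$ in the direction $v$. By (L1) and $|G_{\ell+1}|\le C^L$, this unit direction has information at most $C^L4^{-k}$. Hence $V\ge C^{-L}4^k$.

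Lemma 1 now gives the bound on $m_\ell$. The three consequences follow from $p\le CL\max_\ell m_\ell^2$, where the widest hidden layer of a pyramid is the first. $\square$

### Proof of Theorem 4

In Steps 1–4 we treat $d=2$ and a single output $f$. The constant $A$ will be large. Until it is fixed, all other constants are independent of $A$ and $N$.

**Step 1: the network.** Put $m=2^N$ and $\epsilon_\ell=2^{-\ell}/10$. Let $A_\ell=A^\ell$ for $0\le\ell\le N$, and $A_{N+1}=(A/2)^N$. Use the rescaled variables $y_\ell=h_\ell/A_\ell$ and $\zeta_\ell=z_\ell/A_\ell$. Then
$$y_0=x,\qquad\zeta_\ell=U_\ell y_{\ell-1}+o_\ell,\qquad y_\ell=\frac{\sigma(A_\ell\zeta_\ell)}{A_\ell},\qquad f=f_0+\frac1m\sum_{j=1}^ma_jy_{N+1,j},$$
where $W_\ell=(A_\ell/A_{\ell-1})U_\ell$ and $b_\ell=A_\ell o_\ell$.

Define $\theta^\circ$ by taking all biases zero, $a_j=1$, and
$$U_\ell=\begin{pmatrix}1&-\epsilon_\ell\\-\epsilon_\ell&1\end{pmatrix}\quad(\ell\le N),\qquad \text{row $j$ of }U_{N+1}=(-1)^j(1,-\kappa_j),\quad\kappa_j=1+\frac jm .$$
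All layer norms are at most $2A$. The output is bounded on the square, and each coordinate of each $\zeta_\ell$ is $C$-Lipschitz in $x$. We use repeatedly the inequality $0\le y_\ell-(\zeta_\ell)_+\le1/A_\ell$.

**Step 2: each neuron has an isolated kink.** Fix a neuron $\nu$ in layer $\ell$. Prescribe
$$y_{\ell-1}=\tfrac14(\epsilon_\ell,1),\qquad \tfrac14(1,\epsilon_\ell),\qquad\text{or}\qquad \tfrac14(\kappa_j,1),$$
according as $\nu$ is the first neuron of a narrow layer, the second one, or neuron $j$ of the wide layer. Then $\zeta_\nu=0$.

Invert the earlier layers one at a time. Inverting the activation of layer $k$ lowers a coordinate exceeding $A^{-k}$ by at most $A^{-k}$. Also,
$$U_k^{-1}=\frac1{1-\epsilon_k^2}\begin{pmatrix}1&\epsilon_k\\\epsilon_k&1\end{pmatrix}.$$
Since $\sum_k\epsilon_k\le1/10$ and $\sum_kA^{-k}$ is small, backward induction gives
$$1/5\le\max y_k\le3/5,\qquad \min y_k\ge\epsilon_{k+1}/5\qquad(0\le k<\ell).$$
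We obtain a point $x_\nu\in(0,3/5]^2$ at which $\zeta_\nu=0$, and at which both coordinates of $\zeta_k$ are at least $\epsilon_k/20$ for $1\le k<\ell$.

Replace the output of $\nu$ by a free variable $t$, and call the resulting network output $\Psi(x,t)$. Work on the region
$$|x-x_\nu|\le1/A_\ell,\qquad 0\le t\le C/A_\ell,$$
which contains the actual values of that output. We claim that on this region every other neuron, in any layer $k$, has a constant sign and satisfies
$$|\zeta|\ge c2^{-k}.\tag{12}$$

For $k\le\ell$, this follows from the Lipschitz bound and the values at $x_\nu$. In the wide layer we use $|\kappa_j-\kappa_{j'}|\ge2^{-N}$.

For $k>\ell$, suppose that $\nu$ is the first neuron of a narrow layer. Forward induction gives $y_{k-1,1}\le CA^{-(k-1)}$ and $y_{k-1,2}\ge1/5$. Hence $\zeta_{k,1}\le-\epsilon_k/10$ and $\zeta_{k,2}\ge1/5$ for $\ell<k\le N$. In the wide layer $|\zeta|\ge1/10$, and exactly the odd neurons are positive. For the second neuron, exchange the two coordinates; the positive wide neurons are then the even ones. This proves (12).

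**Step 3: comparison with an affine network.** Move the parameters along a line indexed by $\tau$, and let a dot denote $\partial_\tau$ at $0$. For now suppose that $\dot f_0=0$.

Let $Q_\nu(x)$ be the value that $\dot\zeta_\nu(x)$ would have if all activations were the identity. It is affine in $x$, and $\|Q_\nu\|$ denotes the norm of its coefficients. Normalize the direction so that
$$\mathcal N:=\max\Big(\max_\nu\|Q_\nu\|,\ \max_j|\dot a_j|\Big)=1.$$

For $k\le N$, the products $M_k=U_k\cdots U_1$ and their inverses are bounded. Write the two functions $Q_\nu$ of layer $k$ as $E_kM_kx+e_k$, with $E_0=0$ and $e_0=0$. Then $E_k$ and $e_k$ are $O(1)$, and
$$\dot U_k=E_kU_k-U_kE_{k-1},\qquad \dot o_k=e_k-U_ke_{k-1}.\tag{13}$$
For the wide layer, the vector of functions $Q_\nu$ is
$$\dot U_{N+1}M_Nx+U_{N+1}(E_NM_Nx+e_N)+\dot o_{N+1}.$$
It follows that each rescaled parameter has derivative $O(\mathcal N)$. In particular, the normalization is possible for every nonzero direction.

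For fixed $\nu$, form the *affine network* by replacing each other activation with the identity or with zero, according to its sign in (12). We claim that any composition of consecutive narrow layers of this network has bounded coefficients, with bounded $\tau$-derivatives.

The set of active coordinates changes at most once along these layers. On a stretch where it is constant, restrict to the active coordinates and write the affine maps as matrices $B_k$ in homogeneous coordinates. By (13),
$$B_k=\mathrm{Id}+O(2^{-k}),\qquad \dot B_k=\Delta_k-\Delta_{k-1}+O(2^{-k}),\qquad\Delta_k=O(1).$$
The derivative of the product is $\sum_kB_{>k}\dot B_kB_{<k}$. The partial products are bounded and have increments $O(2^{-k})$, so summation by parts bounds this sum. The first layer of each stretch contributes one further bounded factor. This proves the claim. It remains true after composing with one row of the wide layer, or with the wide layer and the final average.

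Measure functions of $(x,t,\tau)$ by the supremum, on the region and at $\tau=0$, of their derivatives of order at most two in $(x,t)$ and at most one in $\tau$. At a neuron of layer $k$, the error made by the replacement is
$$A_k^{-1}\log\big(1+e^{-A_k|\zeta|}\big).$$
By (12), this function of $\zeta$ and its first three derivatives are bounded by $CA_k^2e^{-c2^{-k}A_k}\le\vartheta4^{-k}$. Here $\vartheta\to0$ as $A\to\infty$, uniformly in $k$ and $N$.

Each preactivation, and $\Psi$ itself, equals its affine counterpart plus the earlier errors, propagated by the bounded compositions just considered. Suppose that all earlier preactivations are within $1$ of their counterparts. The chain rule then bounds the next discrepancy by $C\vartheta\sum_k4^{-k}$, which is below $1$ for large $A$. Induction gives
$$\|\Psi\|+\|\zeta_\nu\|\le C,\qquad \|\dot\zeta_\nu-Q_\nu\|_{C^2}\le C\vartheta,\qquad c\le|\omega|\le C,\tag{14}$$
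where $\omega=\nabla\zeta_\nu(x_\nu)$.

Let $g=\partial_t\Psi(x_\nu,0)$. In the affine network, the sign pattern of Step 2 shows that this derivative has modulus at least $\epsilon_{\ell+1}/2$ if $\ell<N$, and at least $1/2$ if $\ell=N$. Only the errors from layers $k>\ell$ depend on $t$, and they change it by $O(\vartheta4^{-\ell})$. For wide neuron $j$, we have exactly $g=1/m$ and $\dot g=\dot a_j/m$. In every case,
$$|g|\ge c2^{-\ell}.\tag{15}$$

**Step 4: recovering the direction from the kinks.** By the chain rule,
$$\dot f=\dot\Psi+(\partial_t\Psi)\,\sigma'(A_\ell\zeta_\nu)\,\dot\zeta_\nu,$$
where $\Psi$ is evaluated at $t=\sigma(A_\ell\zeta_\nu)/A_\ell$. Put $q_0=\dot\zeta_\nu(x_\nu)$ and $q_1=\nabla\dot\zeta_\nu(x_\nu)$. For $|u|\le1$, Taylor's formula and (14) give
$$\dot f\Big(x_\nu+\frac u{A_\ell}\Big)=\text{affine}(u)+\frac{\dot g}{A_\ell}\sigma(\omega\cdot u)+g\,\sigma'(\omega\cdot u)\Big(q_0+\frac{q_1\cdot u}{A_\ell}\Big)+O\Big(\frac{|q_0|}{A_\ell}+\frac1{A_\ell^2}\Big).\tag{16}$$
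An arbitrary $\dot f_0$ changes only the affine term, so we now allow it.

The seven functions
$$1,\quad u_1,\quad u_2,\quad\sigma(\omega\cdot u),\quad\sigma'(\omega\cdot u),\quad u_1\sigma'(\omega\cdot u),\quad u_2\sigma'(\omega\cdot u)$$
are linearly independent on the unit disc. Indeed, a relation extends analytically to the plane. The terms containing the coordinate orthogonal to $\omega$ vanish, because $\sigma'$ is not constant. With $s=\omega\cdot u$, what remains is
$$r_0+r_1s+r_2\sigma(s)+(r_3+r_4s)\sigma'(s)=0.$$
Letting $s\to-\infty$ gives $r_0=r_1=r_4=0$ and $r_3=-r_2$. Letting $s\to+\infty$ gives $r_2=0$. By compactness, the Gram matrix of these functions is uniformly positive definite for $c\le|\omega|\le C$.

Let $\|\dot f\|_2$ be the $L^2$ norm on the square. The left side of (16) has $L^2$ norm at most $A_\ell\|\dot f\|_2$ on the disc. Hence
$$|g||q_0|+\frac{|g||q_1|+|\dot g|}{A_\ell}\le C\Big(A_\ell\|\dot f\|_2+\frac{|q_0|}{A_\ell}+\frac1{A_\ell^2}\Big).$$
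By (15), $|g|A_\ell\ge cA$, so the term in $q_0$ on the right can be absorbed. We obtain
$$|q_0|+|q_1|+|\dot g/g|\le C(2A^2)^N\|\dot f\|_2+C/A .$$
Using (14) and maximizing over $\nu$ gives
$$1=\mathcal N\le C(2A^2)^N\|\dot f\|_2+C/A+C\vartheta .$$

Fix $A$ so that the last two terms sum to at most $1/2$, and set $R_0=2A+1$. Since $p\asymp2^N$, homogeneity gives $\mathcal N\le p^C\|\dot f\|_2$ for every direction. Undoing the rescaling bounds all coordinates of $\dot\theta$ other than $\dot f_0$.

On the unit ball around $\theta^\circ$, the first three parameter derivatives of the network are bounded by $p^C$. This follows from the chain rule, because $L=O(\log p)$ and the first three derivatives of softplus are bounded. Subtracting the contribution of the other coordinates from $\dot f$ therefore bounds $\dot f_0$ as well. Thus
$$|\dot\theta|\le p^C\|\dot f\|_2.\tag{17}$$

**Step 5: further covariates and the second head.** Take $F_1=f$. At $\theta^\circ$, set the second head and the weights of $x_3,\dots,x_d$ to zero.

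Moving the weights of $x_i$, for $i\ge3$, contributes $x_i$ times the effect of the same move of $b_1$. Under the uniform law these contributions are orthogonal to each other and to functions of $(x_1,x_2)$, so (17) applies to each separately. The derivative $\dot F_2$ involves only the second head. It equals the effect on $f$ of the same move of the first head, so (17) applies again.

Consequently $\|\nabla_\theta F\,v\|_2\ge p^{-C}|v|$ at $\theta^\circ$ for all $v$. By the derivative bounds, this persists on a ball $\mathcal B$ of radius $p^{-C'}$ if $C'$ is large, and $F$ stays bounded there. Property (L3) then gives $\lambda_{\min}(I)\ge p^{-C}$ on $\mathcal B$.

**Step 6: normal approximation.** Below, the exponents $C$ do not depend on $C'$. Let $S_n=\nabla\mathcal L_n(\theta_n)$. By (L2), the derivative bounds and Chebyshev's inequality,
$$|S_n|+\|\nabla^2\mathcal L_n(\theta_n)+I(\theta_n)\|_{\rm op}=O_{\mathbb P}(p^Cn^{-1/2}),\qquad \sup_{\mathcal B}|\nabla^3\mathcal L_n|=O_{\mathbb P}(p^C).$$

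Choose $C'$ large, and then $\gamma_0$ small. With probability tending to one, $\mathcal L_n$ is strongly concave on $\mathcal B$ with modulus $p^{-C}$. Its maximizer is within $O_{\mathbb P}(p^Cn^{-1/2})$ of $\theta_n$, and hence is interior. Taylor's formula gives
$$\hat\theta_n-\theta_n=I(\theta_n)^{-1}S_n+O_{\mathbb P}(p^C/n).$$
Every standard error is at least $p^{-C}n^{-1/2}$. The Berry–Esseen error for each coordinate of the leading term is at most $p^Cn^{-1/2}$. For small $\gamma_0$, both this error and the standardized remainder tend to zero uniformly over the coordinates. This is the Wald property. $\square$
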